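# When Everybody Can Win in the Local Minority Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Minority Game the population as a whole never gains, while in its local version there are lattices on which every player wins. We determine all finite connected networks on which every player can profit on average over time. There are exactly two obstructions: certain sets of players with a common region and at most two outside neighbours, and rings of odd cliques. For anticorrelated strategies and partial information, either obstruction prevents complete freezing at every positive temperature and every memory. Without them, all players freeze with positive probability, provided the memory is long enough and the strategies are suitably assigned. On such networks the best profit that can be given to everybody is $1/(\ell+1)$, up to factors depending only on the maximum degree, where $\ell$ is the length of the longest chain of odd cliques.

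---

Competition for a limited resource is often modelled by the Minority Game (MG) of Challet and Zhang [1]. Each player repeatedly takes one of two actions, and those who take the less popular one are rewarded. Statistical mechanics explains how learning reduces the collective loss, and why some players freeze onto a single strategy [2]. No amount of learning lets everybody profit. Moelbert and De Los Rios [3] noticed that this changes in the Local Minority Game (LMG), where each player competes only with his neighbours. On an even ring or a square lattice all players can freeze and win, and they remarked that this possibility depends on how the regions are chosen. Here we ask for which regions it exists.

Later work on local games has examined ordered patterns and frustration on particular networks, mostly numerically [4]. The closest rigorous results concern cuts in graphs. If the actions of $N$ players cut $c$ of the $|E|$ edges, their total gain is $4c-2|E|-N$. The Edwards–Erdős bound [5] therefore says that a connected population can always reach a total gain of at least $-1$. Crowston, Jones and Mnich [6] gave an algorithm deciding whether it can exceed this by a prescribed amount. For individual gains, the theorem of Saito and Watanabe on induced stars [7] implies that everybody can break even on average, unless all blocks of the graph are odd cliques. Brooks' theorem and a standard colouring argument [8] give everybody a strict profit on non-complete regular graphs of even degree at least four. Random cuts that favour the worst-off vertex are studied as an optimization problem in [9]. To our knowledge, the graphs allowing a strict profit at every vertex have not been classified. We borrow the exchange of matching edges from arguments such as those of Lee, Loh and Sudakov [10]. Pendant cliques, induced paths and the shortening of strings of odd cliques appear, for the total gain, in [6].

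The players occupy the vertices of a finite connected simple graph $G$ with $N\ge2$ vertices and degrees at most $\Delta$. The region $\Lambda_i$ consists of $i$ and his neighbours. Given actions $a_j=\pm1$, the outcome and the gain of player $i$ are

$$A_i=\sum_{j\in\Lambda_i}a_j,\qquad u_i=-a_iA_i=-1-\sum_{j\sim i}a_ia_j. \tag{1}$$

Thus each edge *pays* $-a_ia_j$ to both its ends, and each player is charged $1$. The history $\mu_i$ lists the last $M$ winning choices $-\operatorname{sign}A_i$, a tie being recorded as $+1$. Player $i$ has two anticorrelated strategies $s_i=\pm1$ and plays $a_i=s_i\xi_i^{\mu_i}$, where $\xi_i$ is a fixed table of signs. Information is partial, as in [3]: both strategies are scored against the outcome that actually occurred. With $y_i$ the difference of the two scores,

$$y_i(t+1)=y_i(t)+2s_i(t)u_i(t),\qquad \Pr[s_i(t)=s\mid\text{past}]=\frac1{1+e^{-s\,y_i(t)/T}}, \tag{2}$$

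where $0<T<\infty$ and the players choose independently given the past. A player is *frozen* if $s_i(t)$ is eventually constant.

The kagome lattice with periodic boundaries shows that everybody can profit even when they cannot all win at once. Its edges form $2N/3$ triangles, each paying at most $2$ in total. The total gain is thus at most $N/3$, and somebody loses in every round. Now let the three sublattices take turns. In round $k$ of a cycle of three, sublattice $k$ plays $\sigma_k$ and the others play $-\sigma_k$, with $(\sigma_1,\sigma_2,\sigma_3)=(+,+,-)$. Every player earns $3-1-1=1$ per cycle. Every player also sees the winning choice $\sigma_k$, so a memory $M=2$ tells him whose turn it is.

We therefore consider *lotteries*, that is, probability distributions on the configurations of actions, and define

$$\gamma(G)=\max_{\text{lotteries}}\ \min_i\ \langle u_i\rangle. \tag{3}$$

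We have $\gamma>0$ exactly when some random cut contains, on average, more than $(d_i+1)/2$ of the $d_i$ edges at every vertex $i$.

Three structures control $\gamma$.

* A nonempty set $X$ of players with the same region $\Lambda$ is a set of *twins*, and the members of $\Lambda\setminus X$ are its *outsiders*. It is a *trap* if it has at most one outsider, or if $|X|$ is even and it has two.
* A *necklace* is a graph obtained from a cycle by enlarging each edge to a clique with an odd number of new vertices.
* A *chain* of length $k\ge1$ is a subgraph of $G$ obtained in the same way from a path $p_0\dots p_k$, and containing all edges of $G$ at its *interior* vertices. These are all its vertices except the *ends* $p_0,p_k$.

Let $\ell$ be the greatest length of a chain in $G$, or $0$ if there is none. Call $G$ *admissible* if it has no trap and is not a necklace.

**Theorem 1.** *A nonempty set $F$ of players has a lottery with $\langle u_i\rangle>0$ for all $i\in F$ if and only if $F$ contains no trap and, when $G$ is a necklace, is not the whole population. In particular, $\gamma(G)>0$ if and only if $G$ is admissible.*

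**Theorem 2.** *There is $c(\Delta)>0$ such that every admissible $G$ satisfies $\gamma(G)\ge c(\Delta)/(\ell+1)$. Conversely, $\gamma(G)\le\Delta-1$, and $\gamma(G)\le1/(2\ell-1)$ if $\ell\ge1$.*

**Theorem 3.** *Consider the dynamics (2).*

*(i) If $G$ is not admissible, then for all $M$, $T$, tables and initial conditions, almost surely some player is not frozen.*

*(ii) If $G$ is admissible, there is $M_0=M_0(\Delta,\ell)$ such that, for every $M\ge M_0$, a fraction at least $2^{-NM_0}$ of the assignments of tables have the following property. At every $T$ and from every initial condition, with positive probability all players freeze and all their profits grow linearly in time.*

We begin with the obstructions. If the actions of a set of twins sum to $S$ and those of its outsiders sum to $S'$, the twins gain

$$-S(S+S') \tag{4}$$

in total. This is at most $0$ when $|S'|\le1$, and also when $|S'|\le2$ and $S$ is even. So a trap never gains.

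The edges of an odd clique $B$ pay its members $|B|-(\sum_Ba_i)^2\le|B|-1$ in total. Over the cliques of a necklace these bounds add up to $N$, so a necklace never gains either. This proves necessity in Theorem 1.

For a chain with interior $I$, a clique $B$ pays its interior vertices $|B\cap I|-S(S+S')$, where $S$ and $S'$ are the sums over $B\cap I$ and $B\setminus I$. This is at most $|B|-1$, whether $B$ contains zero, one or two ends. Since $\sum_B(|B|-1)=|I|+1$, the interior gains at most $1$. A chain of length $\ell$ has $|I|\ge2\ell-1$. Together with $u_i\le\Delta-1$, this gives the upper bounds in Theorem 2.

Lotteries will be constructed by *gluing*. Partition the players into induced subgraphs, give each piece a lottery, and multiply the actions in each piece by an independent fair sign. Edges between pieces then pay nothing on average, so every player keeps the mean gain he had within his piece.

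A *star partition* is a partition into induced stars, each with at least two vertices. When the leaves of a star oppose its centre, each leaf gains $0$, and a centre with $k$ leaves gains $k-1$. Gluing these stars gives the *star lottery*, in which nobody loses on average.

Recall that a block is a maximal connected subgraph without a cut vertex of its own, and an end block is a block containing just one cut vertex of the graph. An *odd clique tree* is a connected graph whose blocks are all odd cliques; a single vertex counts as one. Part (c) of the next lemma is the theorem of [7], and we include a proof for completeness.

**Lemma 1.** *Let $K$ be an odd clique tree.*

*(a) For every vertex $r$, the graph $K-r$ has a perfect matching. Any two other vertices of a block containing $r$ can be made partners in it.*

*(b) If $r_1,r_2$ are distinct and nonadjacent, $K-r_1-r_2$ has a star partition in which one star has two leaves.*

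*Moreover, (c) every connected graph without a star partition is an odd clique tree.*

*Proof.* (a) Remove from each block its vertex nearest to $r$. What remains are even cliques that partition $K-r$, and each can be paired arbitrarily.

(b) Some cut vertex $p$ separates $r_1$ from $r_2$. Let $K_1,K_2$ be the components of $K-p$ containing them. By (a), each $K_j+p-r_j$ has a perfect matching, and so do the other components of $K-p$. The two edges used at $p$ form an induced star.

(c) We use induction on the order. Let $H$ be connected, with at least two vertices and no star partition, and choose $v$ with $H-v$ connected. If $H-v$ were an odd clique tree, we could match $v$ to a neighbour and apply (a). Hence $H-v$ has a star partition. We may therefore choose a maximal induced odd clique tree $D$ whose complement is empty or has a star partition.

Suppose $D\ne H$, and let $Y$ be a star of that partition adjacent to $D$. Then $D\cup Y$ has no star partition. Let $R$ be the set of vertices of $D$ adjacent to $Y$. By (a), $Y+r$ has no star partition for any $r\in R$. If $Y$ had two or more leaves, $r$ could be matched to a leaf or added as a leaf. So $Y$ is an edge $xy$, and each $r\in R$ is adjacent to both $x$ and $y$.

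The set $R$ is a clique, since otherwise we could match $r_1x$ and $r_2y$ and apply (b). Suppose it contains distinct $r,r'$ but misses a vertex $q$ of their block. Match $ry$, take a perfect matching of $D-r$ containing $r'q$, and add $x$ as a leaf at $r'$. This is a star partition of $D\cup Y$, a contradiction. Thus $R$ is a single vertex or a whole block. In both cases $D\cup Y$ is an odd clique tree, contrary to maximality. ∎

The main step is to describe the weighted coalitions that can never gain. Call a trap a *bud* if it has even size and exactly one outsider. In a connected graph that is not a clique, the buds are exactly the odd complete end blocks with their cut vertices removed. Every odd clique tree with more than one vertex has a bud.

**Proposition.** *Let $w_i\ge0$ be weights, not all zero, with $\sum_iw_iu_i(a)\le0$ for every configuration $a$. Suppose their support contains no bud. Then either $G$ is a necklace and all weights are positive, or every connected component of the support is a trap.*

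*Proof.* Let $Z$ be the set of players of weight zero. For a component $K$ of $G-Z$, put

$$W_K=\sum_{i\in K}w_iu_i,\qquad \phi_K(a_Z)=\max_{a_K}W_K .$$

The function $W_K$ depends only on the actions in $K\cup Z$. Hence $\sum_K\phi_K(a_Z)\le0$ for every $a_Z$.

Let the players of $Z$ toss independent fair coins. If $K$ has a star partition, its star lottery shows that $\phi_K(a_Z)\ge0$ for every $a_Z$. Otherwise $K$ is an odd clique tree. It is not all of $G$, as the support has no bud, so some $r\in K$ has a neighbour in $Z$. Let $r$ oppose that neighbour, and use the star lottery of a perfect matching of $K-r$. Everybody in $K$ then has mean gain $0$. In both cases $\langle\phi_K\rangle\ge0$, and therefore

$$\langle\phi_K\rangle=0\quad\text{for every }K. \tag{5}$$

*Step 1: if $K$ is an odd clique tree, it is a set of twins.* Suppose first that $K$ is not a clique. Each end block has a non-cut vertex with a neighbour in $Z$, since otherwise it would give a bud. Take such vertices $r_1,r_2$ in two end blocks, let each oppose a neighbour in $Z$, and use the star lottery of Lemma 1(b) on the rest. One member of $K$ has mean gain $1$ and the others $0$, contradicting (5).

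So $K$ is an odd clique. If its members are not twins, there are $x,y\in K$ and $z\in Z$ with $z\sim x$ and $z\not\sim y$. We may assume that a third vertex $r\in K$ has a neighbour $z'\in Z$. Indeed, if none has, then $y$ has one, because $K-x$ is not a bud. In that case we let $y$ play the role of $r$ and replace $y$ by a third vertex.

Set $a_x=-a_z$, $a_y=a_z$ and $a_r=-a_{z'}$. Split the rest of $K$ into opposite pairs with independent fair orientations. The actions in $K$ sum to $a_r$, so

$$\langle u_x\rangle=1-\delta_{zz'},\qquad\langle u_y\rangle=\delta_{zz'},$$

and all other mean gains in $K$ vanish. This again contradicts (5).

*Step 2: if $K$ is not an odd clique tree, it is a trap of even size, or $K=G$ is a necklace.* Here $\phi_K\ge0$ everywhere, so (5) gives $W_K\le0$ for every configuration. A star partition of $K$ must then be a perfect matching. Put $J_{ij}=w_i+w_j$ for adjacent $i,j$, and $J_{ij}=0$ otherwise. Then

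$$W_K=-\sum_{i\in K}w_i-\sum_{\{i,j\}\cap K\ne\emptyset}J_{ij}a_ia_j .$$

Take *any* perfect matching of $K$. Over the configurations in which partners are opposite, $W_K$ has mean zero, so it vanishes on all of them. Its coefficients as a polynomial in the orientations of the pairs and the actions in $Z$ must vanish. For distinct pairs $xx'$, $yy'$ and for $z\in Z$, this gives

$$J_{xy}+J_{x'y'}=J_{xy'}+J_{x'y},\qquad J_{xz}=J_{x'z}. \tag{6}$$

Thus partners have the same neighbours in $Z$. Since the weights in $K$ are positive, two pairs cannot be joined by exactly one edge, by exactly two disjoint edges, or by exactly three edges. The remaining possibilities are:

* no edge;
* all four edges, in which case we call the pairs *linked*;
* two edges with a common end. If these are $px$ and $px'$, we call $p$ a *parent* of $xx'$. The partner of $p$ is then adjacent to neither $x$ nor $x'$.

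Suppose $xx'$ has $k$ parents and $b$ neighbours in $Z$. Set $a_x=a_{x'}=1$, and give these $k+b$ players the action $-1$. Keep all other pairs opposite, orienting at random those not yet fixed. By (6), the terms of $W_K$ that involve neither $x$ nor $x'$ sum to zero. Hence

$$0\ge\langle W_K\rangle=(k+b-2)(w_x+w_{x'})+2\sum_{p\text{ parent}}w_p .$$

It follows that

$$\text{either } k=0,\ b\le2,\qquad\text{or } k=1,\ b=0. \tag{7}$$

If $xx'$ and $yy'$ are linked, we may replace them by $xy$ and $x'y'$, and (6) and (7) hold for the new matching too. Linked pairs therefore have the same neighbours in $Z$. They also have the same parent, if any. Indeed, if $p$ is a parent of $xx'$, then $x$ is adjacent to $p$ but not to its partner. This forces $p$ to be a parent of $xy$, and likewise of $x'y'$, hence of $yy'$.

Linking is transitive. Let $yy'$ be linked to two different pairs $xx'$ and $vv'$. Neither of these contains a parent of the other, since that vertex would also be a parent of $yy'$. If no edge joined them, the exchange above would give $vv'$ the two parents $y$ and $y'$, contrary to (7). So they are linked.

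Consequently $K$ splits into even cliques $Q_1,\dots,Q_m$, each with at most one parent, and every edge between two of them joins a clique to its parent.

Suppose some $Q_j$ contains no parent of another clique. Then it is a set of twins. If it had a parent, it would be a bud by (7). So it has none, and $K=Q_j$ by connectedness. By (7) it is a trap.

Otherwise each of the $m$ cliques contains a parent. Then each contains exactly one and has exactly one, and different cliques have different parents. By (7) there are no edges to $Z$, so $K=G$. By connectedness we can number the cliques cyclically so that the parent $p_j$ of $Q_j$ lies in $Q_{j+1}$. The case $m=1$ is impossible. So is $m=2$, since $p_2\in Q_1$ would be adjacent to the partner of $p_1$. Hence $p_1\dots p_m$ is a cycle, and the odd cliques $Q_j+p_j$ form a necklace.

*Step 3.* Unless the necklace case occurred, every $K$ is now a set of twins with its outsiders in $Z$. Give all of $Z$ the action $-1$. In each $K$ choose a uniformly random configuration of sum $0$ or $1$, according to the parity of $|K|$. By (4) and symmetry, each member of an even $K$ has mean gain $0$. Each member of an odd $K$, which has $b\ge1$ outsiders, has mean gain $(b-1)/|K|$. The weighted total is at most $0$, so $b=1$ for every odd $K$. Thus all components are traps. ∎

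*Proof of Theorem 1.* Only sufficiency remains. If no lottery benefits all of $F$, the minimax theorem gives weights $w_i\ge0$, not all zero and supported in $F$, with $\sum_iw_iu_i\le0$ everywhere. If $F$ contains no trap, the Proposition forces $F$ to be the whole of a necklace $G$. ∎

The Proposition also tells us when one player can profit at nobody's expense.

**Lemma 2.** *Let $H$ be a connected graph with at least two vertices, which has no bud and is not a necklace. If $v$ lies in no trap of $H$, some lottery on $H$ with rational probabilities has $\langle u_v\rangle>0$ and $\langle u_i\rangle\ge0$ for all $i$.*

*Proof.* Maximize $\langle u_v\rangle$ subject to all $\langle u_i\rangle\ge0$. This rational linear program is feasible by Lemma 1(c). If its value were $0$, duality would give $\lambda_i\ge0$ with $u_v+\sum_i\lambda_iu_i\le0$ everywhere. The Proposition would then place $v$ in a trap. ∎

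To obtain a profit independent of $N$, we apply Lemma 2 in many distant places at once. The rest of the network must break even, so we need to control its odd clique trees. Put $\kappa=2(\ell+1)(\Delta+1)$.

**Lemma 3.** *Suppose $G$ has no trap. If $C$ is an induced odd clique tree in which $e$ vertices have a neighbour outside $C$, then $|C|\le\kappa e$.*

*Proof.* Call these $e$ vertices marked. If $C$ is a clique, then $e\ge1$ and $|C|\le\Delta+1$. Otherwise form the incidence tree whose nodes are the blocks, the cut vertices and the marked vertices of $C$. Every end block has a marked non-cut vertex, so all leaves of the tree are marked. Hence at most $2e$ nodes are marked or have degree at least three. They divide the tree into at most $2e$ paths. The blocks strictly inside one path form a chain of $G$. So there are at most $2e(\ell+1)$ blocks, each of size at most $\Delta+1$. ∎

**Lemma 4.** *For admissible $G$ there is a list of at most $P(\Delta,\ell)$ configurations over which every player has positive total gain. In particular, $\gamma(G)\ge1/P(\Delta,\ell)$.*

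*Proof.* Put $\rho=\ell+3$, $n=(\Delta+1)^{\rho+1}$ and $h=\kappa n$. A ball of radius $\rho+1$ has at most $n$ vertices. For a player $v$, let $H$ be induced by the ball of radius $\rho$ around $v$ together with all components of its complement that have at most $h$ vertices. Call a vertex of $H$ *exposed* if it has a neighbour outside $H$. Exposed vertices are at distance exactly $\rho$ from $v$.

We first construct $H_v\subseteq H$ to which Lemma 2 applies. If $H=G$, take $H_v=G$. Otherwise there is a shortest path $v=v_0,\dots,v_\rho$ to an exposed vertex, so $H$ is not a clique. Nor is it a necklace. If it were, $v_1,\dots,v_{\rho-1}$ would be consecutive vertices of its cycle. The cliques between them have no exposed vertex, so they would form a chain of $G$ of length $\ell+1$.

Every bud of $H$ contains an exposed vertex, since $G$ has no trap. Obtain $H_v$ by deleting one exposed vertex from each bud. This makes the odd complete end blocks even and leaves the other blocks and the cut vertices unchanged. So $H_v$ is connected and has no bud. It is not a necklace, because it either equals $H$ or has a cut vertex. It contains the ball of radius $2$ around $v$, so any of its traps containing $v$ would be a trap of $G$. Lemma 2 thus applies to $H_v$ and $v$.

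The construction has three further properties:

* $H_v$ lies within distance $\rho+h$ of $v$;
* all vertices outside $H_v$ and adjacent to it lie within distance $\rho+1$ of $v$;
* every component of $G-H_v$ has more than $h$ vertices, since each deleted vertex is adjacent to a component of $G-H$.

Let $Y$ be a nonempty set of players at mutual distances greater than $R=2(\rho+h+1)$. The graphs $H_v$ with $v\in Y$ are disjoint. Consider a component $C$ of the rest of $G$, adjacent to $k\ge1$ of them. At most $kn$ of its vertices have a neighbour outside $C$.

For each of these $k$ graphs $H_v$, start from a vertex of $C$ adjacent to $H_v$ and grow a connected set of $h+1$ vertices in $G-H_v$. This set stays within distance $R/2$ of $v$. The $k$ sets are therefore disjoint and avoid all $H_{v'}$ with $v'\in Y$, so they lie in $C$. Thus $|C|>kh=\kappa kn$. By Lemmas 3 and 1(c), $C$ has a star partition.

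Gluing these stars and the graphs $H_v$ gives a lottery in which all of $Y$ profits and nobody loses. Greedy colouring partitions the players into at most $L=(\Delta+1)^R$ such sets $Y$. Averaging over them lets everybody profit.

It remains to bound the length of the list. The pieces have size bounded in terms of $\Delta$ and $\ell$, so only finitely many rooted graphs occur. Their lotteries can all be written as uniform lists of a common length $D(\Delta,\ell)$, and we run these lists in step. Each piece is adjacent to boundedly many others, so the pieces have a proper colouring with $\chi(\Delta,\ell)$ colours. One independent sign per colour suffices for gluing. The resulting list has length at most $LD2^\chi$. Total gains are integers, which gives the bound on $\gamma$. ∎

The correct dependence on $\ell$ comes from the fact that a long chain can imitate a single triangle.

**Lemma 5.** *Let $G'$ arise from $G$ by replacing a chain of length at least three, with nonadjacent ends $p,q$, by a triangle $pqo$, where $o$ is a new vertex. Take a lottery on $G'$ with $\langle u_o\rangle>0$, and divide this amount into arbitrary nonnegative shares for the interior vertices of the chain. Then some lottery on $G$ gives each interior vertex at least its share, and every other player at least his mean gain in $G'$.*

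*Proof.* Whenever $p,q,o$ agree, reverse $o$; this harms nobody. The triangle now always pays $2$ to one vertex and $0$ to the others. Its mean payments satisfy $g_p,g_q\ge0$, $g_o>1$ and $g_p+g_q+g_o=2$.

Draw the chain with $p$ on the left. The relative actions within its cliques can be chosen independently of each other. Say that a clique $B$ is *centred* at one of its two path vertices $x$ if a uniformly random half of $B-x$ agrees with $x$ and the other half disagrees. On average it then pays $0$ to $x$ and $1$ to every other member. The product of the actions of its two path vertices is a fair sign. We use the following schemes.

* Centre all cliques on the right. The chain pays $0$ to $q$ and $1$ to everybody else.
* Centre all cliques on the left. The chain pays $0$ to $p$ and $1$ to everybody else.
* For an interior vertex $v$, centre the cliques to its left on the left, and those to its right on the right. If $v$ is not a path vertex, treat its own clique separately: $v$ opposes both path vertices, and the remaining members split evenly at random. The chain pays $0$ to $p$ and $q$, $2$ to $v$, and $1$ to everybody else.

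In each scheme at least two cliques are centred. Hence $a_pa_q$ is a fair sign, independent of the relative actions in any single clique. We can therefore condition on any prescribed $a_p,a_q$ without changing the mean payments.

Sample the actions outside the interior from the lottery on $G'$. Fill in the chain by the first, second or third scheme with probabilities $g_p$, $g_q$ and $g_o-1$, choosing $v$ in proportion to the shares. The ends receive $g_p$ and $g_q$ as before, and the interior divides the net gain $g_o-1$ in the required proportions. ∎

*Proof of Theorem 2.* Only the lower bound remains. While there is a chain $p_0\dots p_k$ with $k\ge5$, replace its part between $p_1$ and $p_{k-1}$ by a triangle $p_1p_{k-1}o$. This preserves connectedness and the degree bound, and decreases the order.

It also preserves admissibility. None of the three vertices of the triangle shares its region with another vertex or is a trap by itself, and all other regions are unchanged. If the new graph were a necklace, $o$ would be the only vertex added on one edge of its cycle, and the old graph would be a necklace too.

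We end with an admissible graph $G^*$ whose chains have length at most four. By Lemma 4, $\gamma(G^*)\ge c_0(\Delta)>0$.

Each new vertex $o$ replaces the interior of a chain of length at least three whose ends have degree at least three. Undoing an earlier replacement turns such a chain into another such chain, because a vertex of degree two can occur in it only as the third vertex of a triangle. So every vertex of $G^*$ stands either for one vertex of $G$ or for the interior of a chain of $G$, which has at most $\Delta\ell$ vertices.

Undo the replacements by Lemma 5, with shares proportional to the numbers of original vertices represented. Every player of $G$ receives at least $c_0(\Delta)/[\Delta(\ell+1)]$. ∎

We now return to the learning dynamics. A player can freeze only by making a profit, and the local histories can serve as the clock that a schedule needs.

*Proof of Theorem 3.* (i) We use Lévy's form of the Borel–Cantelli lemma [11]: almost surely, adapted events occur finitely often if and only if their conditional probabilities have a finite sum. By (2), if $s_i(t)=s$ eventually, then almost surely $s\,y_i(t)\to+\infty$. The increments of $s\,y_i$ are eventually $2u_i$, so the total profit of $i$ tends to $+\infty$. This cannot hold for all members of a trap or of a necklace.

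(ii) Take the list of Lemma 4, of length $P$. Choose the least prime of the form $\tau=RP+k$ with $2\le k\le P+1$ and $R>(P+1)(\Delta+1)$. It is bounded by some $M_0(\Delta,\ell)$. Form a schedule $a(t)$ of period $\tau$ from $R$ copies of the list, one round in which all play $+1$, and $k-1$ rounds in which all play $-1$. Every player gains at least $R-k(\Delta+1)\ge1$ per period.

Each player's sequence of winning choices has the prime period $\tau$ and is not constant, so its $\tau$ shifts are distinct. For $M\ge\tau$, the histories $\mu_i(t)$ at the $\tau$ phases of the schedule are therefore distinct. We can thus impose

$$\xi_i^{\mu_i(t)}=a_i(t)\qquad\text{for all }i\text{ and }t=1,\dots,\tau .$$

A fraction $2^{-N\tau}$ of all assignments satisfies these conditions.

From any initial condition every configuration has positive probability in every round, so the first $M$ rounds follow the schedule with positive probability. Afterwards the schedule continues as long as everybody chooses $s_i=+1$. Along this trajectory $y_i(t)\ge2t/\tau-C$ for some constant $C$. The probability of never leaving it is at least

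$$\prod_{t\ge0}\left(1+e^{-(2t/\tau-C)/T}\right)^{-N}>0 .$$

On this event all players are frozen and gain at least $1$ per period. ∎

The comparison with the MG is simplest for regular networks of degree $d\ge2$. Such a network is never a necklace and has $\ell\le1$, because a vertex shared by two of the cliques would have larger degree than the vertices added next to it. A trap with at most one outsider makes the network complete. A trap with two outsiders exists exactly when $d$ is odd and the network contains $K_{d+1}$ minus an edge. Apart from these cases, everybody can earn at least $c(d)/2$ per round, and a memory independent of $N$ suffices for complete freezing. For even $d$, when no ties occur, the only excluded network is the complete graph, which is the ordinary MG. For $d=3$, two triangles sharing an edge prevent complete freezing, however large the network.

Geometric frustration alone therefore does not prevent a fully ordered state of the LMG: players who cannot all win together can take turns, unless there is a trap or the network is a necklace. Theorem 3(ii) shows that this state is reachable for suitable strategies, and makes no claim about typical ones. Some restriction is unavoidable. With constant tables, frozen players have constant actions, so complete freezing then requires a single configuration in which everybody wins. It remains open how much turn-taking appears on a large frustrated lattice when the strategies are drawn at random or are allowed to evolve.
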